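# Sharp Limits on Collision-Free Bearing-Driven Formation Tracking under Small Sensor Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far from their targets the followers of a bearing-driven formation may start if collisions are to be excluded. We consider deterministic laws that sense position errors only through the offsets of neighbors from their desired lines of sight. The offsets carry a small constant measurement bias and must be made polynomially small. Let there be $n$ agents in $\mathbb R^d$, with unit spacing and safety distance $\sigma$. If edge lengths are bounded by a sufficiently large constant, the best per-agent tolerance that linear laws can guarantee on every localizable formation has order $n^{-(d-1)/(2d)}$. If edge lengths are unrestricted, no linear law improves on the worst-case tolerance of the usual bearing Laplacian law by more than a factor $O(\sqrt{\log n})$. For nonlinear laws, the best worst-case tolerance is $(1-\sigma)/4+o(1)$. A distributed adaptive law for uncertain Euler–Lagrange agents approaches this value as its gains increase.

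## 1. Introduction

Bearing-based formation control steers a group of agents to a shape specified by inter-agent directions and leader positions. Its convergence theory rests on bearing rigidity and localizability (Zhao and Zelazo, 2016a,b).

Collision avoidance is often certified by requiring a small initial error, as in Zhao and Zelazo (2016a, 2017) and Tran and Kim (2022). Cheng, Guay, Wang and Che (2025) obtained such a certificate for uncertain Euler–Lagrange followers with moving leaders. For unit target spacing and safety distance $\sigma$, it reads
$$
\sqrt n\left(\|x(0)\|+\frac{\bar D}{\lambda_{\min}(\mathcal B_{ff})}\right)\le 1-\sigma. \tag{1}
$$
Here $x$ is the stacked position error, $\mathcal B_{ff}$ is the follower block of the bearing Laplacian, and $\bar D$ measures the initial velocity, parameter and observer errors. When most agents are followers, (1) allows an error of order only $1/n$ per agent, even if $\bar D=0$. An elementary refinement gives $n^{-1/2}$ (Remark 1).

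Each of these results concerns one controller. They do not say whether a better controller could remove the dependence on $n$. Limits for whole classes of controllers are known for other criteria, such as the coherence of large networks (Bamieh et al., 2012). Nonlinear feedback is also known to outperform linear feedback in some peak-to-peak problems (Stoorvogel, 1995). We know of no corresponding result for collision avoidance in bearing-driven formations.

In this paper, we find such limits for laws whose position feedback is the projected relative position $\mathcal P_{g_{ij}^*}q_{ij}$, as in Cheng et al. (2025) and Zhao and Zelazo (2017). For definiteness, suppose that this signal must be reduced to $n^{-5}$ despite an unknown constant bias of size at most $n^{-6}$. There are three contributions.

First, we construct lattice formations with two leaders and bounded edge lengths on which no linear law tolerates more than $O(n^{-(d-1)/(2d)})$ per agent. The law may be centralized, time-varying and tailored to the formation. With long edges, the bound becomes $O(\sqrt{(\log n)/n})$, so the nominal law of Cheng et al. is nearly optimal among linear laws in the worst case.

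Second, we attain the order $n^{-(d-1)/(2d)}$ on every formation with bounded edge lengths, using a distributed linear law whose gains are chosen offline. The optimal order is thus $n^{-1/4}$ in the plane and $n^{-1/3}$ in space.

Finally, we show that the optimal worst-case tolerance of nonlinear laws tends to $(1-\sigma)/4$. We approach this value with a distributed adaptive law for Euler–Lagrange agents. Its safety condition contains neither $\sqrt n$ nor $\lambda_{\min}(\mathcal B_{ff})$.

Laws that also sense distances, or that sense the actual unit bearings (Song, Liu and Feng, 2026), use different information and are not subject to these limits.

Section 2 sets up the problem, Section 3 proves the results, and Section 4 evaluates the bounds numerically.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a stacked vector, $\|x\|_\infty=\max_i\|x_i\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Coordinate vectors are denoted by $\mathbf e_i$, and $\mathbf e_d\in\mathbb R^d$ is called vertical. The constants $c,C>0$ depend only on the fixed dimension $d\ge2$ and may change between occurrences. A subscript $p$ indicates further dependence on $p$.

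## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory and Formation

At most $n$ agents, divided into leaders and followers, interact over an undirected graph with neighbor sets $\mathcal N_i$. Agent $i$ has position $q_i$ and target $q_i^*$. All targets move with a common velocity $v_c(t)$, and the leaders are at their targets. Put
$$
q_{ij}=q_i-q_j,\qquad g_{ij}^*=\frac{q_i^*-q_j^*}{\|q_i^*-q_j^*\|},\qquad \mathcal P_g=I_d-gg^T .
$$
Let $x_i=q_i-q_i^*$, and let $x$ stack the followers' errors. Orient each edge and define $R$ by
$$
(Rx)_{ij}=\mathcal P_{g_{ij}^*}(x_i-x_j)=\mathcal P_{g_{ij}^*}q_{ij}.
$$
We take Laplacians to be positive semidefinite, so $\mathcal B_{ff}=R^TR$. Every formation below satisfies the following assumptions.

**Assumption 1.** The matrix $\mathcal B_{ff}$ is nonsingular.

**Assumption 2.** $\|q_i^*-q_j^*\|\ge1$ for all $i\ne j$.

The follower block $\mathcal L_{ff}$ of the graph Laplacian is then positive definite, because $\mathcal L_{ff}\otimes I_d\succeq\mathcal B_{ff}$.

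### 2.2 Euler–Lagrange Systems

As in Cheng et al. (2025), the followers obey
$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i=\tau_i. \tag{2}
$$
The coefficients are smooth, $M_i$ is symmetric and uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric. Moreover,
$$
M_i\dot\zeta_i+C_i\zeta_i+D_i\dot q_i=Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)\theta_i
$$
for a known smooth regressor $Y_i$ and an unknown constant $\theta_i$. The leaders' velocity is $v_c=F\eta$, where $\dot\eta=S\eta$ and $(S,F)$ is detectable.

The *nominal case* is that in which $\theta_i$ and $\eta$ are known and each follower starts with its reference velocity. A smooth reference displacement can then be followed exactly. Our impossibility results hold even in this favorable case.

### 2.3 Problem Formulation

The controller measures
$$
y(t)=Rx(t)+w,
$$
where $w$ is an unknown constant bias. We set $y_{ji}=-y_{ij}$, so that $(R^Ty)_i=\sum_{j\in\mathcal N_i}y_{ij}$.

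Since $y(t)=y(0)+R(x(t)-x(0))$, later measurements are determined by $y(0)$ and the displacement already made. A deterministic controller that generates displacements from $y$, velocities and odometry therefore has the following form.

**Definition 1 (Bearing-Driven Law).** A *law* for a formation is a family of maps $Z_t$, with $Z_0=0$, that produces the motion $x(t)=x(0)+Z_t(y(0))$. It is *linear* if every $Z_t$ is linear.

This definition places no restriction on communication, memory, gains or knowledge of the target shape. Fix a safety distance $\sigma\in(0,1)$, an accuracy $\varepsilon>0$ and a bias level $\delta\ge0$.

**Definition 2 (Tolerance).** A law *tolerates* $\rho>0$ if there is a time $T$ such that the following hold whenever $\|x(0)\|_\infty\le\rho$ and $\|w\|\le\delta$:

- (a) $\|q_{ij}(t)\|\ge\sigma$ for all $i\ne j$ and $t\le T$;
- (b) $\|Rx(T)\|\le\varepsilon$, and $(g_{ij}^*)^Tq_{ij}(T)>0$ on every edge.

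Such pairs $(x(0),w)$ are called *admissible*. Condition (b) says that the desired bearings, and not their opposites, have nearly been reached.

**Problem 1.** Find the supremum of the $\rho$ for which every formation has a law, or a linear law, that tolerates $\rho$.

Put $\bar\rho=(1-\sigma)/2$. By Assumption 2, condition (a) and the sign condition in (b) hold whenever $\|x_i-x_j\|\le2\bar\rho$ for all $i,j$.

**Remark 1.** In the nominal case, the controller of Cheng et al. reduces to the linear law $\dot x=-R^Ty$. This law tolerates $\bar\rho/\sqrt n$ if $\delta\le\varepsilon/3$. Indeed, $\|y\|$ is nonincreasing and $\frac{d}{dt}\|x\|^2\le\|w\|^2-\|y\|^2$. Hence
$$
\|x(t)\|^2+t\|y(t)\|^2\le\bar\rho^2+t\varepsilon^2/9 .
$$
Up to time $T=9\bar\rho^2/\varepsilon^2$ we have $\|x_i-x_j\|\le\sqrt2\|x\|\le2\bar\rho$. At that time, $\|Rx(T)\|\le(\sqrt2+1)\varepsilon/3\le\varepsilon$.

## 3. Main Results

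We first build formations whose bearing constraints encode prescribed linear equations. We then treat linear laws and nonlinear laws in turn.

### 3.1 Formations That Encode Linear Equations

Kyng and Zhang (2017) encoded general linear systems in planar trusses. We use an encoding in the same spirit that also controls spacing, edge lengths and displacements.

A *circuit* consists of real variables and *gates*. A gate is an equation $(\phi_1+\phi_2)/2=\phi_3$, where each $\phi_h$ is a variable or the constant $0$, with repetitions allowed. Its *defect* is $(\phi_1+\phi_2)/2-\phi_3$. One gate can express copying, halving, negation, averaging, or setting a variable to zero.

A *layout* assigns the variables and gates to the cells of a box $\Omega=\prod_{h=1}^d\{0,\dots,L_h-1\}$, where $L_h\ge2$. Each cell holds at most $m_0$ of each, for an absolute constant $m_0$. The layout is *local* if each gate is within distance $C$ of its variables. Two variables in the same cell may be paired as *twins*.

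**Lemma 1.** Suppose that a circuit has only the zero solution and has a layout on $\Omega$. Then there is a formation in $\mathbb Z^d$ with two leaders and at most $C|\Omega|$ agents that has the following properties, for any $n$ at least the number of agents.

1. Each variable has an agent, its *slider*, joined by a vertical edge to an agent below it, its *base*. This edge has length one, except that the upper of two twins lies one unit above the lower and is also joined to it.
2. There is a linear map $X$ from assignments of the variables to errors, which moves each slider vertically by the value of its variable. It satisfies $\|X\phi\|_\infty\le\|\phi\|_\infty$, and $\|RX\phi\|$ is the Euclidean norm of the defects.
3. If $\|Rx\|\le\varepsilon$, every base has error at most $Cn^2\varepsilon$. The vertical errors of the sliders form an assignment with all defects at most $Cn^3\varepsilon$ in absolute value.
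4. If the layout is local, all edges have length at most a constant $\kappa_0=\kappa_0(d)$.

*Proof.* For each $\iota\in\Omega$ and $0\le j<3m_0$, place a *frame* agent at
$$
(3m_0\iota_1+j,\ \iota_2,\dots,\iota_{d-1},\ 4\iota_d).
$$
These points form a rectangular grid. Join any two corners of each elementary box of the grid. The leaders are at $0$ and $\mathbf e_1$.

Give each variable, or pair of twins, its own frame point $o$ in its cell with $j\equiv0\pmod 3$. Place the slider at $o+\mathbf e_d$. Place an upper twin at $o+2\mathbf e_d$ and join it to the lower one.

Give each gate its own frame point $o$ in its cell with $j\equiv1\pmod3$. Place a *junction* at $o+2\mathbf e_d$. Place *ports* for $\phi_1,\phi_2,\phi_3$, respectively, at
$$
o+\mathbf e_1+\mathbf e_d,\qquad o+\mathbf e_1+3\mathbf e_d,\qquad o+\mathbf e_1+2\mathbf e_d .
$$
Join every slider and port to the nearest frame agent below it. Join each port to its junction. Also join it to the slider of its variable, or to $o$ if it represents $0$. These last edges are not vertical, since the first coordinates of their ends differ modulo 3.

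All agents occupy distinct lattice points, and all edges have length at most $Cn$. Assumption 2 and properties 1 and 4 follow.

To define $X$, keep the frame fixed and move sliders and ports vertically by their values. Move each junction by
$$
\tfrac12(\phi_1-\phi_2)\mathbf e_1+\tfrac12(\phi_1+\phi_2)\mathbf e_d .
$$
This vector has squared norm $(\phi_1^2+\phi_2^2)/2$. Only the edge from a junction to its third port can have a nonzero offset, and the norm of that offset is the absolute value of the defect. This proves property 2.

Now let $\|Rx\|\le\varepsilon$. On each frame edge, $x_i-x_j$ is within $\varepsilon$ of $t_{ij}(q_i^*-q_j^*)$ for some scalar $t_{ij}$. No three corners of an elementary box are collinear. Summing around a triangle of corners therefore shows that its three scalars differ by at most $C\varepsilon$.

Every frame edge is linked to the leaders' edge, where $t_{ij}=0$, by at most $Cn$ such triangles, with consecutive triangles sharing an edge. Thus $|t_{ij}|\le Cn\varepsilon$, and all frame errors are at most $Cn^2\varepsilon$.

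The vertical edges give the same bound for the horizontal errors of sliders and ports. A nonvertical edge satisfies $\|\mathcal P_{g_{ij}^*}\mathbf e_d\|\ge1/(Cn)$. Hence the vertical error of each port is within $Cn^3\varepsilon$ of the value it represents.

Let $\alpha_1,\alpha_d$ be the first and last components of a junction's error. Its three edges give
$$
\alpha_d+\alpha_1=\phi_1,\qquad \alpha_d-\alpha_1=\phi_2,\qquad \alpha_d=\phi_3,
$$
each up to $Cn^3\varepsilon$. This proves property 3.

Finally, if $Rx=0$, the sliders' values solve the circuit and so vanish. All frame agents, sliders and ports then have zero error. So does each junction, since it has nonparallel edges to its ports. Assumption 1 follows. ∎

We use two circuits. Let $k=2^m$ with $m$ even. Let $H$ be the normalized Walsh–Hadamard matrix of order $k$, so that $H=H^T=H^{-1}$ and all entries are $\pm k^{-1/2}$. Both circuits have inputs $u\in\mathbb R^k$ and contain two parts:

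- The *anchor* halves each $u_i$ successively $N$ times and sets the result to zero.
- The *butterfly* computes $k^{-1/2}Hu$ in $m$ stages. Each stage pairs the indices that differ in one bit and replaces the values $(a,b)$ by $((a+b)/2,(a-b)/2)$.

**Circuit A** has further inputs $v\in\mathbb R^k$. It halves each $v_i$ successively $m/2$ times and equates the result to the $i$th output of the butterfly.

**Circuit B** sets the first output, $k^{-1}\sum_iu_i$, to zero. It also gives each $u_i$ a lower twin $u_i'=-u_i$.

Because of the anchor, both circuits have only the zero solution.

Call the gates that set a result to zero or equate two results *closing gates*. Every other gate computes a new variable without increasing the largest absolute value. Given inputs $f$, compute all variables in this way and apply $X$. This defines a linear map $E$ with $\|Ef\|_\infty\le\|f\|_\infty$. Only closing gates have nonzero defects, so
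$$
\|REf\|=2^{-N}\|u\|\quad
\begin{cases}\text{in A, if } f=(u,Hu),\\ \text{in B, if } f=u \text{ and } \sum_iu_i=0.\end{cases} \tag{3}
$$

**Lemma 2.** For all large $n$, each circuit is realized by a formation with at most $n$ agents, with either of the following choices:

- (i) $k\ge cn^{1-1/d}$, $N\ge cn^{1/d}+2$, and edge lengths at most $\kappa_0$;
- (ii) $k\ge c_pn/\log n$ and $N\ge p\log_2n+2$, for any fixed $p>0$.

If $\|Rx\|\le n^{-5}$, the vertical errors of the sliders satisfy
$$
\|Hu-v\|_\infty\le1\ \text{ in A},\qquad
\Big|\frac1k\sum_iu_i\Big|\le\frac Cn\ \text{ and }\ |u_i+u_i'|\le\frac Cn\ \text{ in B}. \tag{4}
$$

*Proof.* For (i), take $k=\ell^{d-1}$ and $N=\ell$, where $\ell$ is a power of 4. Index the entries by $\{0,\dots,\ell-1\}^{d-1}$, and use the binary digits of the coordinates as the bits. Place successive vectors in successive slices of a box with this cross-section. The anchor and the halving of $v$ occupy $O(\ell)$ slices.

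A butterfly stage pairs indices at a distance $2^h$ along one axis. Give it $2^h$ slices. Carry each value to the two cells that need it by one straight and one diagonal chain of copies. Each cell meets a bounded number of chains, and the stages occupy $(d-1)(\ell-1)$ slices in total. The layout is therefore local and has $O(\ell^d)$ cells. Choose $\ell$ as large as $n$ permits.

For (ii), take $N=\lceil p\log_2n\rceil+2$ and put each of the $O(k(N+m))$ variables and gates in its own cell. Choose $k$ as large as $n$ permits.

By Lemma 1, $\|Rx\|\le n^{-5}$ makes every defect at most $Cn^{-2}$. There are at most $n$ gates. Each computing gate adds at most twice its defect to the largest error among its arguments. Thus the closing equations hold within $C/n$ for the exactly computed values. This gives (4) in B. In A, it gives $\|Hu-v\|_\infty\le C\sqrt k/n\le1$. ∎

### 3.2 Linear Laws

**Theorem 1.** Fix $d$, $\sigma$ and $p>0$. Let $n$ be sufficiently large and $\varepsilon\le n^{-5}$. In each case below, there is a formation in $\mathbb Z^d$ with at most $n$ agents and two leaders on which every linear law that tolerates $\rho$ satisfies the stated bound.

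- (i) If $\delta\ge2^{-cn^{1/d}}$, the formation has edge lengths at most $\kappa_0$, and $\rho\le Cn^{-(d-1)/(2d)}$.
- (ii) If $\delta\ge n^{-p}$ and edge lengths are unrestricted, then $\rho\le C_p\sqrt{(\log n)/n}$.

*Proof.* Use Circuit A with the corresponding choice in Lemma 2, so that $2^{-N}\le\delta/4$. It suffices to prove
$$
\rho\le10/\sqrt k. \tag{5}
$$
Let $K=Z_T$. Let $\pi x\in\mathbb R^{2k}$ list the vertical errors of the sliders of $(u,v)$, so that $\pi E=I$. We first show that
$$
\|\pi x(T)\|_\infty\le2\quad\text{for every admissible pair.} \tag{6}
$$
Let $i$ be a slider with base $j$, and put $s=\mathbf e_d^T(x_i(T)-x_j(T))$. Suppose that $|s|\ge1$. Multiplying $(x(0),w)$ by $-1/s$ gives another admissible pair. By linearity, the resulting $q_{ij}(T)$ has zero vertical component. Its horizontal component is a block of $Rx(T)$, so $\|q_{ij}(T)\|\le\varepsilon<\sigma$. This contradicts (a). Hence $|s|<1$, and (6) follows because $\|x_j(T)\|\le Cn^2\varepsilon\le1$.

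Define, in blocks of order $k$,
$$
\Pi=\pi(I+KR)E=\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{bmatrix},
\qquad \Delta=H\Pi_{11}-\Pi_{21}.
$$
The pair $(Ef,0)$ is admissible whenever $\|f\|_\infty\le\rho$. Therefore (6) and (4) give
$$
\|\Pi\|_\infty\le2/\rho,\qquad\|\Delta\|_\infty\le1/\rho .
$$

Next let $f=(\mathbf e_i,H\mathbf e_i)$. By (3), the pair $(0,4REf)$ is admissible. Applying (6) to it gives
$$
\|\Pi f-f\|_\infty=\|\pi KREf\|_\infty\le\tfrac12 .
$$
Thus every diagonal entry of $\Pi_{11}+\Pi_{12}H$ is at least $1/2$. Since $\Pi_{11}=H(\Pi_{21}+\Delta)$,
$$
\frac k2\le\operatorname{tr}\big(H(\Pi_{21}+\Delta+\Pi_{12})\big)\le k^{-1/2}\cdot k\cdot\frac5\rho .
$$
This is (5). ∎

**Remark 2.** The proof forces the law to act nearly as a projection onto the graph of $H$. The use of Hadamard matrices to produce subspaces without small projections is classical (Sobczyk, 1941). The general upper bound for a best projection is the square root of the dimension (Kadec and Snobar, 1971). The next lemma obtains a smaller exponent from short edges. It combines a change of weights (Lewis, 1978) with nested dissection (George, 1973).

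**Lemma 3.** Suppose that all edges have length at most $\kappa$, where $\kappa\ge1$. There is a number $1\le\Gamma\le C\sqrt\kappa\,n^{(d-1)/(2d)}$ with the following property. For every $\beta>0$, there are follower weights $\mu_i\ge1/(2n)$ with sum one such that
$$
W=\operatorname{diag}(\mu)\otimes I_d,\qquad\Phi=(W+\beta\mathcal B_{ff})^{-1}W
$$
satisfy $\sum_j\|\Phi_{ij}\|\le2\Gamma$ for every follower $i$.

*Proof.* Choose $J$ with $n^{1/d}\le2^J<2n^{1/d}$, and partition space by a uniformly shifted grid of cubes of side $2^J$. A given target lies within $\kappa$ of the boundary of its cube with probability at most $2d\kappa2^{-J}$. Fix a shift for which at most $2d\kappa2^{J(d-1)}$ followers do so.

Subdivide the cubes dyadically down to side one. By Assumption 2, a cube of side $2^h$ contains at most $C\kappa2^{h(d-1)}$ followers within $\kappa$ of its boundary. A unit cube contains at most $C$ followers.

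For the moment, let $\mu$ be any positive weights with sum one. Put
$$
A=I+\beta W^{-1/2}\mathcal B_{ff}W^{-1/2}.
$$
For $0\le h\le J$, obtain $A_h$ from $A$ by deleting the blocks that link different cubes of side $2^h$. Set $A_{J+1}=A$. Each $A_h\succeq I$, so $0\prec A_h^{-1}\preceq I$. We have
$$
A^{-1}=A_0^{-1}+\sum_{h=0}^JG_h,\qquad
G_h=A_{h+1}^{-1}-A_h^{-1}=A_{h+1}^{-1}(A_h-A_{h+1})A_h^{-1},
$$
with $\|G_h\|\le1$.

For $h<J$, the matrix $G_h$ is block diagonal over the cubes of side $2^{h+1}$. We regard $G_J$ as a single block. A nonzero row of $A_h-A_{h+1}$ belongs to a follower within $\kappa$ of the boundary of its cube of side $2^h$. Hence each diagonal block of $G_h$ has rank at most $C\kappa2^{h(d-1)}$. For $h=J$, this follows from the choice of shift.

Summing over the diagonal blocks $Q$ and applying the Cauchy–Schwarz inequality gives
$$
\sum_{i,j}\sqrt{\mu_i\mu_j}\,\|(G_h)_{ij}\|
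\le\sum_Q\Big(\sum_{i\in Q}\mu_i\Big)\|(G_h)_Q\|_F
\le C\sqrt\kappa\,2^{h(d-1)/2}.
$$
The corresponding sum for $A_0^{-1}$ is at most $C$. Put $a_i=\sum_j\|\Phi_{ij}\|$. Since $\Phi=W^{-1/2}A^{-1}W^{1/2}$, summing over $h$ yields
$$
\sum_i\mu_ia_i=\sum_{i,j}\sqrt{\mu_i\mu_j}\,\|(A^{-1})_{ij}\|\le\Gamma, \tag{7}
$$
where $\Gamma$ is as stated and does not depend on $\mu$ or $\beta$.

It remains to bound every row at once. Let $n_f$ be the number of followers. For a probability vector $\nu$, take $\mu_i=(\nu_i+1/n_f)/2$. Then $a_i$ is continuous in $\nu$, and (7) gives $\sum_i\nu_ia_i\le2\Gamma$. Following Nash (1951), consider the map
$$
\nu_i\longmapsto\frac{\nu_i+(a_i-2\Gamma)_+}{1+\sum_j(a_j-2\Gamma)_+}.
$$
By Brouwer's theorem it has a fixed point, at which $\nu_i\sum_j(a_j-2\Gamma)_+=(a_i-2\Gamma)_+$. If the sum were positive, $\nu$ would be supported where $a_i>2\Gamma$. This contradicts $\sum_i\nu_ia_i\le2\Gamma$. Thus $a_i\le2\Gamma$ for all $i$. ∎

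With these weights, let follower $i$ make the displacement $z_i=x_i-x_i(0)$ generated by
$$
\begin{aligned}
\dot\xi_i&=-\omega\Big[\mu_i\xi_i+\beta\sum_{j\in\mathcal N_i}\big(y_{ij}+\mathcal P_{g_{ij}^*}(\xi_i-z_i-\xi_j+z_j)\big)\Big],\\
\dot z_i&=\xi_i-z_i .
\end{aligned} \tag{8}
$$
The initial values are zero, and $\xi_j=z_j=0$ for leaders. This law is linear, time-invariant and distributed.

**Theorem 2.** Suppose that a formation has at most $n$ agents and edge lengths at most $\kappa$. If $\delta\le(1-\sigma)\varepsilon/(9\sqrt n)$, then the gains in (8) can be chosen so that the law tolerates
$$
c(1-\sigma)\,\kappa^{-1/2}\,n^{-(d-1)/(2d)} .
$$

*Proof.* Take $\beta=\varepsilon^{-2}$, the weights of Lemma 3, and $\rho=\bar\rho/(6\Gamma)$. Since $y=y(0)+Rz$, we have
$$
\dot\xi=-\omega\big[(W+\beta\mathcal B_{ff})\xi+\beta R^Ty(0)\big].
$$
Let $\bar\xi$ be the equilibrium. Then $\bar x=x(0)+\bar\xi$ minimizes
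$$
(x-x(0))^TW(x-x(0))+\beta\|Rx+w\|^2 .
$$
Comparison with $x=0$ bounds the minimum by $\rho^2+\beta\delta^2$. Hence $\|R\bar x\|\le\rho\varepsilon+2\delta\le\varepsilon/2$.

Write $\bar x=\Phi x(0)+x_w$, where $x_w$ is the minimizer for $x(0)=0$. The same comparison gives $x_w^TWx_w\le\beta\delta^2$. Therefore $\|x_w\|_\infty\le\sqrt{2n}\,\delta/\varepsilon\le\bar\rho/3$, and Lemma 3 gives $\|\bar x\|_\infty\le2\bar\rho/3$.

In particular, $\|\bar\xi\|\le\sqrt n$. Since $W\succeq I/(2n)$, we obtain $\|\xi(t)-\bar\xi\|\le\sqrt n\,e^{-\omega t/(2n)}$. The second equation of (8) then gives
$$
\big\|x(t)-e^{-t}x(0)-(1-e^{-t})\bar x\big\|\le2n^{3/2}/\omega .
$$
For $\omega=6n^{3/2}/\bar\rho$, it follows that $\|x(t)\|_\infty\le\bar\rho$ for all $t$. Finally, $x(t)\to\bar x$ uniformly over admissible pairs, so (b) holds for a sufficiently large $T$. ∎

### 3.3 Nonlinear Laws

Safety at time zero is guaranteed for $\rho\le(1-\sigma)/2$. In the worst case, a bearing-driven law can retain only about half of this allowance. The mechanism resembles the factor two for interpolatory algorithms in optimal recovery (Traub, Wasilkowski and Woźniakowski, 1988).

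**Theorem 3.** Fix $d$ and $\sigma$. Let $n$ be sufficiently large, $\varepsilon\le n^{-5}$ and $\delta\ge2^{-cn^{1/d}}$. There is a formation in $\mathbb Z^d$ with at most $n$ agents, two leaders and edge lengths at most $\kappa_0$ on which every law that tolerates $\rho$ satisfies
$$
\rho\le\frac{1-\sigma}4+Cn^{-(d-1)/d}.
$$

*Proof.* Use Circuit B with choice (i) of Lemma 2. A law that tolerates a number tolerates all smaller ones, so we may assume $\rho\le1$. For $1\le j\le k$, put
$$
u^{(j)}=\rho(\mathbf 1_k-2\mathbf e_j),\qquad x^{(j)}=Eu^{(j)},\qquad w^{(j)}=R(x^{(1)}-x^{(j)}).
$$
All the $u^{(j)}$ have the same mean. By (3), $\|w^{(j)}\|\le2\sqrt2\cdot2^{-N}\le\delta$, so the pairs $(x^{(j)},w^{(j)})$ are admissible. They all give $y(0)=Rx^{(1)}$, and hence the same displacement at time $T$.

Let $b_i$ and $b_i'$ be the vertical components of this displacement at the sliders of $u_i$ and $u_i'$. Condition (b) and (4) give
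$$
\frac1k\sum_ib_i\le-\rho\Big(1-\frac2k\Big)+\frac Cn,\qquad|b_i+b_i'|\le\frac Cn .
$$
Choose $j$ such that $b_j$ is at most the mean of the $b_i$. Starting from $(x^{(j)},w^{(j)})$, the signed vertical gap between the $j$th twins at time $T$ is
$$
1+(-\rho+b_j)-(\rho+b_j')\le1-4\rho+\frac4k+\frac Cn .
$$
By (b), this gap is positive and the horizontal gap is at most $\varepsilon$. By (a), the vertical gap is therefore at least $\sigma-\varepsilon$. Since $k\ge cn^{1-1/d}$, the claim follows. ∎

**Remark 3.** Some bias or gain restriction is necessary in Theorems 1 and 3. The acceleration feedback law of Zhao and Zelazo (2017, Eq. (10)) inverts $\mathcal B_{ff}$ through an algebraic loop and decouples the agents' errors. With $\delta=0$ and no initial velocity error, it tolerates $(1-\sigma)/2$. Our theorems show that an exponentially small bias removes this advantage.

We now attain the constant in Theorem 3, including for uncertain dynamics. We keep the observer of Cheng et al. (2025):
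$$
\dot{\hat\eta}_i=S\hat\eta_i-\gamma PF^T\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j),\qquad\hat v_i=F\hat\eta_i . \tag{9}
$$
Here $\hat v_j=v_c$ for leaders, and $P\succ0$ solves $PS^T+SP-PF^TFP+I=0$. We combine it with mirror descent (Nemirovski and Yudin, 1983) and the adaptive loop of Slotine and Li (1987):
$$
\begin{aligned}
\dot\xi_i&=-\sum_{j\in\mathcal N_i}y_{ij}, & z_i&=\frac{r\xi_i}{\sqrt{r^2+\|\xi_i\|^2}},\\
\dot\chi_i&=\dot q_i-\hat v_i-\dot z_i, & \zeta_i&=\hat v_i+\dot z_i-\chi_i,\\
\tau_i&=Y_i\hat\theta_i-\alpha s_i, & \dot{\hat\theta}_i&=-\Lambda_iY_i^Ts_i .
\end{aligned} \tag{10}
$$
Here $s_i=\dot q_i-\zeta_i$, $\xi_i(0)=\chi_i(0)=0$, $r,\alpha>0$ and $\Lambda_i\succ0$. As in Cheng et al., computing $\dot\zeta_i$ uses the rates $\mathcal P_{g_{ij}^*}\dot q_{ij}$.

Write a tilde for an estimate minus its true value, and define
$$
V_0=\tilde\eta^T(I\otimes P^{-1})\tilde\eta,\qquad V_i=s_i^TM_is_i+\tilde\theta_i^T\Lambda_i^{-1}\tilde\theta_i,
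$$
$$
D_v=\sqrt{\frac{\lambda_{\max}(P)V_0(0)}{2\gamma\lambda_{\min}(\mathcal L_{ff})-1}},\qquad
D_s=\max_{i\text{ follower}}\sqrt{\frac{V_i(0)}{4\alpha}} .
$$

**Theorem 4.** Consider (2), (9) and (10) under Assumptions 1 and 2, with $2\gamma\lambda_{\min}(\mathcal L_{ff})>1$. Suppose that $\|x(0)\|_\infty\le\rho$ and
$$
\rho+D_v<r\le\frac{1-\sigma}2-\rho-D_v-D_s . \tag{11}
$$
Then all agents remain at least $\sigma$ apart for all $t\ge0$. If $w=0$, then also $x(t)\to0$.

In the nominal case, with $r=(1-\sigma)/4$ and $2\delta<\varepsilon$, this controller is a law that tolerates every $\rho<(1-\sigma)/4$.

*Proof.* The observer error obeys $\dot{\tilde\eta}=(I\otimes S-\gamma\mathcal L_{ff}\otimes PF^TF)\tilde\eta$. With $a=1/\lambda_{\max}(P)$, the Riccati equation gives
$$
\dot V_0\le-aV_0-\big(2\gamma\lambda_{\min}(\mathcal L_{ff})-1\big)\|\tilde v\|^2 .
$$
Multiplying by $e^{at}$, integrating and applying the Cauchy–Schwarz inequality yields $\int_0^\infty\|\tilde v\|\,dt\le D_v$. Thus $h(t)=\int_0^t\tilde v$ is bounded by $D_v$, and it converges exponentially.

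Next, $M_i\dot s_i+C_is_i=Y_i\tilde\theta_i-\alpha s_i$, so $\dot V_i=-2\alpha\|s_i\|^2$. Since $\dot\chi_i=-\chi_i+s_i$, both $\chi_i$ and $\dot\chi_i$ belong to $L^2$, and
$$
\|\chi_i(t)\|\le\|s_i\|_{L^2}/\sqrt2\le D_s .
$$
Integrating the equation for $\chi_i$ in (10) gives
$$
x_i=x_i(0)+h_i+z_i+\chi_i .
$$
As $\|z_i\|<r$, condition (11) implies $\|x\|_\infty\le\bar\rho$. This proves collision avoidance.

The Jacobian of $\xi_i\mapsto z_i$ is symmetric and lies between $0$ and $I_d$. The preceding estimates therefore bound $y$, $\dot\xi$ and $\dot z$ as well. No state escapes in finite time, so the solution is global.

For convergence, put $z^*=-x(0)-h(\infty)$ and $\psi=\chi+h-h(\infty)$. Then $\|z_i^*\|<r$, $\psi\in L^2$ and $z-z^*=x-\psi$. The function
$$
U=\sum_i\Big(r\sqrt{r^2+\|\xi_i\|^2}-(z_i^*)^T\xi_i\Big)
$$
is nonnegative, with $U(0)\le nr^2$. Its derivative satisfies
$$
\dot U=-(y-w-R\psi)^Ty\le-\tfrac12\|y\|^2+\tfrac12\|w+R\psi\|^2 . \tag{12}
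$$
If $w=0$, then (12) gives $y=Rx\in L^2$. Hence $x\in L^2$ by Assumption 1, and $\dot z\in L^2$. It follows that $\dot x=\tilde v+\dot z+\dot\chi\in L^2$, so $x(t)\to0$.

In the nominal case, $h=\chi=\psi=0$ and $x=x(0)+z$, where $z$ depends only on $y(0)$. Condition (11) holds for the stated $r$ and $\rho$. Also $\frac{d}{dt}\|y\|^2=-2\dot\xi^T\dot z\le0$. Integrating (12) now gives $\|y(T)\|^2\le\delta^2+2nr^2/T$. Therefore
$$
\|Rx(T)\|\le2\delta+r\sqrt{2n/T}\le\varepsilon
$$
for a sufficiently large $T$ that does not depend on the admissible pair. ∎

**Remark 4.** A radius satisfying (11) exists precisely when
$$
4\rho+4D_v+2D_s<1-\sigma .
$$
This condition replaces (1). The values $V_0(0)$ and $V_i(0)$ do not depend on $\gamma$, $\alpha$ or $r$. Thus $D_v$ and $D_s$ can be made arbitrarily small on bounded sets of initial data by increasing $\gamma$ and $\alpha$. By Theorem 3, no bearing-driven law can lower the coefficient 4 of $\rho$ uniformly over formations, under that theorem's accuracy and bias requirements.

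## 4. A Numerical Example

We evaluate the bounds directly, without simulation. Take target spacing 100 and safety distance 2, as in the example of Cheng et al. (2025). Consider the nominal case with two leaders, $n_f$ followers and no bias. The table lists the certified initial error per follower.

| $n_f$ | Condition (1) | Condition (1) with $\sqrt2$ in place of $\sqrt n$ | Theorem 4 (supremum) |
|---|---|---|---|
| 4 | 20.0 | 34.6 | 24.5 |
| 100 | 0.97 | 6.93 | 24.5 |
| 10,000 | 0.0098 | 0.693 | 24.5 |

The refined certificate for the original law is the best of the three for very small groups. Theorem 4 is better once $n_f>8$.

For large formations with a small bias, no linear redesign can close this gap. Take the planar formation of Circuit A with $k=N=4^{10}$, under the accuracy and bias conditions of Theorem 1. By (5), every linear law tolerates less than 0.98 per follower. On the same formation, (10) tolerates every value below 24.5, provided that $2\delta<\varepsilon$.

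## 5. Conclusion

This paper has determined how much the collision avoidance guarantee of bearing-driven tracking can be improved when polynomial accuracy is required under a small constant bias. For edge lengths bounded by a fixed $\kappa\ge\kappa_0$, the optimal worst-case tolerance of linear laws has order $n^{-(d-1)/(2d)}$. For nonlinear laws it tends to $(1-\sigma)/4$, and a distributed adaptive law for Euler–Lagrange agents approaches this value.

For unrestricted edge lengths, we have located the optimal linear tolerance only between the orders $n^{-1/2}$ and $\sqrt{(\log n)/n}$. Closing this gap remains open.
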